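\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mcp}{\mathsf{MCP}}
\newcommand{\armp}{\mathsf{ARMP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Hardness of Matrix Completion at Polylogarithmic Rank\\ via Hidden Slopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantees for low-rank matrix completion assume that the observed positions are random. For arbitrary positions, one may still hope to fit the observed entries of an $N\times N$ matrix of rank $k$ with a matrix of rank $\mathrm{poly}(k,\log N)$. In this paper we show that this fails by a wide margin. Under the Exponential Time Hypothesis, no polynomial-time algorithm can complete matrices of {\sl polylogarithmic} rank even to rank $2^{\gamma\sqrt{\log N\log\log N}}$, where $\gamma>0$ is a universal constant. Moreover, distinguishing rank $N^{\epsilon}$ from rank $N^{\gamma\sqrt\epsilon}$ is NP-hard under deterministic reductions. Our results strengthen those of Hardt et al., Chawin and Haviv, and Fei, Minzer and Wang in three ways: 1) the gap is exponential in a power of the rank, at ranks that grow with the matrix, 2) the completion need not be bounded or positive semidefinite, 3) the reduction is elementary and does not use the PCP theorem. The main tool is a way of imposing affine constraints using observed entries alone. The constraints hold exactly for a derivative of the completion, even when its rank is far above the optimum.
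\end{abstract}

\section{Introduction}
In this paper we study the matrix completion problem with an arbitrary set of observed positions,
\begin{equation}\tag{MCP}
\mr(M)\;=\;\min\ \rank(Y)\quad s.t.\quad Y_{ij}=M_{ij}\ \text{ for }(i,j)\in\Omega,\qquad Y\in\R^{N\times N}.
\end{equation}
The input $M$ is a partial matrix whose entries are given on $\Omega\subseteq[N]\times[N]$.

This is the best known case of the affine rank minimization problem ($\armp$). Jain, Meka and Dhillon \cite{JMD} showed that singular value projection solves $\armp$ when the constraints have the restricted isometry property. For $\mcp$, where that property fails, they conjectured the same for incoherent matrices and random $\Omega$. Under such assumptions, exact recovery is possible by trace-norm minimization \cite{CR,CT} and by non-convex methods \cite{KMO}. In applications, however, $\Omega$ is rarely uniform, and Jain et al.\ identify this as the reason for their weaker results on movie ratings.

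For arbitrary $\Omega$, computing $\mr(M)$ exactly is NP-hard \cite{Peeters}. This says little about low-rank modelling, because a user with data of rank $k\ll N$ would usually accept a fit of rank $k^2$, or of rank $k\log^{10}N$. The relevant question is therefore how much the rank must be relaxed before fitting becomes tractable.

Hardt, Meka, Raghavendra and Weitz \cite{HMRW} studied this question for constant ranks and completions with bounded entries. They ruled out every constant relaxation under a conjecture on graph coloring. Chawin and Haviv \cite{CH23,CH25} proved NP-hardness of a gap exponential in $k$ for large constant $k$, when the completion is bounded or positive semidefinite. Recently, Fei, Minzer and Wang \cite{FMW} obtained NP-hardness of rank three versus any constant rank, again for bounded completions.

We consider ranks that grow with $N$ and place no restriction on the completion. We prove the following, where $\gamma>0$ is a universal constant and logarithms are to base two.

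\begin{theorem}\label{thm:np}
For every $0<\epsilon<\gamma^2$, it is NP-hard under deterministic many-one reductions to distinguish $\mr(M)\le N^{\epsilon}$ from $\mr(M)>N^{\gamma\sqrt\epsilon}$.
\end{theorem}

\begin{theorem}[Main]\label{thm:main}
Assume the Exponential Time Hypothesis. Then no polynomial-time algorithm distinguishes
\[
\mr(M)\le(\log N)^{13}\qquad\text{from}\qquad \mr(M)>2^{\gamma\sqrt{\log N\log\log N}}.
\]
\end{theorem}

These are the two ends of one trade-off: rank $k$ versus rank $2^{\Omega(\sqrt{\log k\log N})}$ is as hard as satisfiability of formulas of size $k^{1/12}$.

\begin{theorem}\label{thm:reduction}
There is a deterministic algorithm with the following property. Its input is a sufficiently large integer $n$, a 3-CNF formula $\phi$ with at most $n$ variables and $n$ clauses, and an integer $r$ with $n\le r\le 2^n$. In time $N^{O(1)}$ it outputs an $N\times N$ partial integer matrix $M$ with $\log N=O(\log^2r/\log n)$. If $\phi$ is satisfiable, then $M$ has a rational completion of rank at most $n^{12}$. Otherwise $\mr(M)>r$.
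\end{theorem}

Our results compare with those of \cite{HMRW,CH25,FMW} as follows.
\begin{enumerate}
\item Gaps between constants leave room for an algorithm that returns rank $k\log N$. Theorem \ref{thm:np} excludes rank $\mathrm{poly}(k)\,N^{o(1)}$ unless $\mathrm P=\mathrm{NP}$. Theorem \ref{thm:main} shows that the difficulty is already present at polylogarithmic rank, where it excludes rank $2^{k^{1/26}}$.
\item The lower bound applies to every real completion, however large its entries.
\item The proof of Theorem \ref{thm:reduction} is self-contained. It uses linear algebra and residues of rational functions.
\end{enumerate}

We do not obtain the largest conceivable gap, which is constant rank versus $N^{1-\epsilon}$, and our constant $\gamma$ is very small. Also, our theorems concern exact agreement on $\Omega$, whereas the papers above tolerate some error.

We describe the reduction from $\armp$ to $\mcp$ in Section \ref{sec:reduction} and analyze it in Section \ref{sec:analysis}. In Section \ref{sec:sat} we construct hard instances of $\armp$ in the required form and prove the three theorems. Section \ref{sec:related} discusses incoherence and the origins of the techniques.

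\section{The Hidden Slope Reduction}\label{sec:reduction}
We start from instances of $\armp$ whose rows and columns are indexed by lattice points. Let $\Delta\subseteq[-R,R]^2\cap\Z^2$, for a positive integer $R$, and let $X\in\R^{\Delta\times\Delta}$ be the unknown matrix.

\begin{definition}
A {\sl short system} is a set of equations $L(X)=b$ with $b\in\{0,1\}$. Each $L$ is a nonzero linear form, given as a sum of at most $32$ entries of $X$ minus a sum of at most $32$ entries, with repetitions allowed. No form occurs with both values of $b$.

A function $u:\Z^2\to\R$ has {\sl order} at most $\kappa$ if the infinite matrix $(u(a-a'))_{a,a'\in\Z^2}$ has rank at most $\kappa$.
\end{definition}

The idea is to represent an index $\alpha\in\Delta$ as the slope of a line. A row of $M$ holds one point of the line and a column holds another. Two distinct points determine the slope, but a single point lies on lines of all slopes. A single row can therefore take part in every equation of the system.

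Fix integers $q$ and $c$, and let
\[
B=[-2qR,2qR]^2\cap\Z^2,\qquad \cP=([q]\times B)^c,\qquad \cQ=\cP^{64}.
\]
For $o,p\in\cP$, $\alpha\in\Delta$ and $\lambda\in\{0,\dots,c\}$, write $o\xrightarrow{\alpha,\lambda}p$ if $p_m-o_m$ is an integer multiple of $(1,\alpha)\in\Z^3$ for every $m\in[c]$, and $p_m\ne o_m$ for exactly $\lambda$ values of $m$.

The $64$ components of an element of $\cQ$ correspond to the terms of an equation. Let $\varepsilon_s=1$ for $s\le32$ and $\varepsilon_s=-1$ for $32<s\le64$. A {\sl move} is a partial function $\pi$ from $[64]$ to $\Delta$. For $o,p\in\cQ$, write $o\xrightarrow{\pi,\lambda}p$ if $o_s\xrightarrow{\pi(s),\lambda}p_s$ for $s\in\dom\pi$, and $p_s=o_s$ for all other $s$. Two moves define the linear form
\[
L_{\pi,\pi'}(X)=\sum_{s\in\dom\pi\,\cap\,\dom\pi'}\varepsilon_s\,X(\pi(s),\pi'(s)).
\]
We say that $(\pi,\pi')$ {\sl has value} $b$ if $L_{\pi,\pi'}(X)=b$ is an equation of the system, or if $L_{\pi,\pi'}$ is the zero form and $b=0$. Every equation of a short system arises from some pair of moves. Algorithm \ref{alg} gives the reduction.

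\begin{algorithm}[ht]
\caption{Hidden Slope Reduction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a short system on $\Delta$, integers $r\ge1$ and $q\ge2^{512}$
\STATE Let $D$ be the least integer with $q^{D/2}\ge256(r+1)|\Delta|^{64}$, and let $c=64D$
\STATE Let $M$ have rows and columns indexed by $\cQ\times\cQ$, with no entry observed
\FOR{each pair of moves $(\pi,\pi')$ that has a value $b$, and all $\lambda,\lambda'\in\{0,\dots,c\}$}
\STATE Set $M[(p,o'),(o,p')]\leftarrow\lambda\lambda'b$ whenever $o\xrightarrow{\pi,\lambda}p$ and $o'\xrightarrow{\pi',\lambda'}p'$
\ENDFOR
\end{algorithmic}
\end{algorithm}

No entry receives two different values. Indeed, if an entry receives a nonzero value, then $p\ne o$ and $p'\ne o'$. The position then determines $\pi,\pi',\lambda,\lambda'$, and hence $b$. The matrix has $N=(q|B|)^{128c}$ rows and can be written down in time $N^{O(1)}$.

\begin{theorem}\label{thm:slope}
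Let $M$ be the output of Algorithm \ref{alg}.
\begin{enumerate}
\item[(a)] Suppose the system has a solution $X(\alpha,\alpha')=u(\alpha)v(\alpha')$, where $u,v$ have order at most $\kappa$. Then $M$ has a completion of rank at most $64(cq^2\kappa)^2$, with entries in the field generated by the values of $u$ and $v$.
\item[(b)] If $\mr(M)\le r$, then the system has a solution of rank at most $r$.
\end{enumerate}
\end{theorem}

Observe that the rank in (a) depends only polylogarithmically on $r$ and $|\Delta|$, while (b) loses nothing in the rank.

\section{Analysis for Short Affine Constraints}\label{sec:analysis}
We begin with part (a), which is an explicit formula.

\begin{proof}[Proof of Theorem \ref{thm:slope}(a)]
For $(i,a),(i',a')\in[q]\times B$, let
\[
\psi_u\big((i,a),(i',a')\big)=
\begin{cases}
u\big(\lfloor\frac{a}{i-i'}\rfloor-\lfloor\frac{a'}{i-i'}\rfloor\big)&\text{if }i\ne i',\\
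0&\text{if }i=i',
\end{cases}
\]
where floors are taken in each coordinate. For fixed $i,i'$ this is a matrix in $a,a'$ of rank at most $\kappa$, so $\psi_u$ has rank at most $q^2\kappa$. If the two points differ by a nonzero multiple of $(1,\alpha)$, then the value is $u(\alpha)$.

For $p,o\in\cP$, let $\Psi_u(p,o)=\sum_{m=1}^c\psi_u(p_m,o_m)$. Then $\Psi_u$ has rank at most $cq^2\kappa$, and $\Psi_u(p,o)=\lambda u(\alpha)$ whenever $o\xrightarrow{\alpha,\lambda}p$. Define $\Psi_v$ in the same way, and put
\[
Y[(p,o'),(o,p')]=\sum_{s=1}^{64}\varepsilon_s\,\Psi_u(p_s,o_s)\,\Psi_v(p'_s,o'_s).
\]
The rank of an entrywise product is at most the product of the ranks, so $\rank Y\le64(cq^2\kappa)^2$. At an observed position, $Y$ equals $\lambda\lambda'L_{\pi,\pi'}(X)=\lambda\lambda'b$.
\end{proof}

For part (b) we would like to differentiate a completion with respect to $\lambda$ and $\lambda'$ at zero. An arbitrary completion has no smoothness. The next lemma shows that low rank supplies a substitute: around most points, suitable combinations of the vectors at distance $\lambda$ lie on a polynomial curve of low degree. Below, $\dist$ denotes Hamming distance.

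\begin{lemma}\label{lem:grid}
Let $f:[q]^c\to\R^d$ and $1\le D\le c$. Call $o\in[q]^c$ {\sl good} if there is a polynomial $\rho:\R\to\R^d$ of degree less than $D$ such that $\rho(0)=f(o)$ and
\[
\rho(\lambda)\in E_\lambda:=\spn\{f(p):\dist(p,o)=\lambda\}\qquad\text{for }\lambda=1,\dots,c.
\]
Then the fraction of points that are not good is at most $d\,2^cq^{-D}$.
\end{lemma}
\begin{proof}
Suppose $o$ is not good. Then $(f(o),0,\dots,0)$ lies outside the sum of two subspaces of $(\R^d)^{c+1}$: the space of all $(\rho(0),\dots,\rho(c))$ with $\deg\rho<D$, and $\{0\}\times E_1\times\dots\times E_c$. Hence some $(h_0,\dots,h_c)$ is orthogonal to both and has $\ip{h_0}{f(o)}\ne0$.

The orthogonal complement of the first subspace consists of the sequences
\[
h_\lambda=(-1)^\lambda\binom c\lambda H(\lambda),\qquad H:\R\to\R^d\text{ a polynomial of degree at most }c-D.
\]
Indeed, these sequences belong to it because the $c$-th difference of a polynomial of degree less than $c$ vanishes, and the dimensions agree. It follows that the function
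\[
p\ \mapsto\ \ip{H(\dist(p,o))}{f(p)}
\]
is nonzero at $o$ and zero everywhere else.

Now $\dist(p,o)$ is a sum of functions of one coordinate of $p$. So the function above lies in the span of the products $f_i(p)g(p)$, where $i\in[d]$ and $g$ depends on at most $c-D$ coordinates. This span does not depend on $o$, and its dimension is at most $d\binom cDq^{c-D}$. It contains the indicator function of every point that is not good, and these indicators are linearly independent.
\end{proof}

Next, we apply the lemma to the $64$ components in turn. We need the derivative along a move to be a sum of terms, each depending on only one component and its slope. Call an element of $\cP$ or $\cQ$ {\sl inner} if all of its entries from $B$ lie in $[-qR,qR]^2$. At least a $4^{-c}$ fraction of $\cP$ is inner.

\begin{definition}
Let $f:\cQ\to\R^{r+1}$. A point $o\in\cQ$ is {\sl regular} for $f$ if there are vectors $y_{s,\alpha}\in\R^{r+1}$, for $s\in[64]$ and $\alpha\in\Delta$, with the following property. For every move $\pi$ there is a polynomial $\rho:\R\to\R^{r+1}$ of degree less than $c$ such that
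\[
\rho(0)=f(o),\qquad \frac{d\rho}{d\lambda}(0)=\sum_{s\in\dom\pi}y_{s,\pi(s)},
\]
and $\rho(\lambda)\in\spn\{f(p):o\xrightarrow{\pi,\lambda}p\}$ for $\lambda=0,\dots,c$.
\end{definition}

\begin{lemma}\label{lem:regular}
With the parameters of Algorithm \ref{alg}, at least $3/4$ of the inner points of $\cQ$ are regular for any given $f:\cQ\to\R^{r+1}$.
\end{lemma}
\begin{proof}
A {\sl line of slope $\alpha$} is a set $\{(i,a+i\alpha):i\in[q]\}$ with $a\in\Z^2$. An {\sl $\alpha$-grid} is a product of $c$ such lines, and we identify it with $[q]^c$. Distinct $\alpha$-grids are disjoint, and the $\alpha$-grid through an inner point of $\cP$ is contained in $\cP$. Two points $o,p$ at distance $\lambda$ in an $\alpha$-grid satisfy $o\xrightarrow{\alpha,\lambda}p$.

Let $W_0=\R^{r+1}$. Let $W_s$ be the space of families, indexed by $\alpha_s\in\Delta$, of polynomials in $\lambda_s$ of degree less than $D$ with values in $W_{s-1}$. Thus an element of $W_s$ is an $\R^{r+1}$-valued function of $(\alpha_1,\dots,\alpha_s;\lambda_1,\dots,\lambda_s)$, and
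\[
\dim W_s=(r+1)(|\Delta|D)^s.
\]

We define maps $F_s:\cQ\to W_s$, starting with $F_0=f$. Given $o\in\cQ$, regard $F_{s-1}$ as a function of the $s$-th component, with the other components fixed to those of $o$. Say that $o$ {\sl passes stage $s$} if $o_s$ is inner and, for every $\alpha\in\Delta$, is good for this function on the $\alpha$-grid through $o_s$. In that case let $F_s(o)$ be a family of polynomials witnessing this, one for each $\alpha$. Otherwise let $F_s(o)=0$. By induction on $s$, the following hold for every $o\in\cQ$.
\begin{enumerate}
\item[(i)] If $\lambda_1,\dots,\lambda_s\in\{0,\dots,c\}$, then $F_s(o)(\alpha_1,\dots,\alpha_s;\lambda_1,\dots,\lambda_s)$ is a linear combination of vectors $f(p)$ with $o_j\xrightarrow{\alpha_j,\lambda_j}p_j$ for $j\le s$ and $p_j=o_j$ for $j>s$.
\item[(ii)] $F_s(o)(\alpha_1,\dots,\alpha_s;0,\dots,0)$ does not depend on $\alpha_1,\dots,\alpha_s$.
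\end{enumerate}
Both are trivial if $F_s(o)=0$. Otherwise, fixing $\alpha_s$ and $\lambda_s\in\{0,\dots,c\}$ turns $F_s(o)$ into a linear combination of elements $F_{s-1}(p)$, where $o_s\xrightarrow{\alpha_s,\lambda_s}p_s$ and $p$ agrees with $o$ elsewhere. For $\lambda_s=0$ it turns $F_s(o)$ into $F_{s-1}(o)$. This gives the induction step.

Suppose $o$ passes all $64$ stages. We claim that it is regular. The polynomial
\[
\lambda_s\ \mapsto\ F_s(o)(\alpha_1,\dots,\alpha_s;0,\dots,0,\lambda_s)
\]
does not depend on $\alpha_1,\dots,\alpha_{s-1}$. For $\lambda_s\in\{0,\dots,c\}$ this follows from (ii) applied to each $F_{s-1}(p)$ in the combination just described, and these values determine the polynomial. Let $y_{s,\alpha_s}$ be its derivative at zero.

Given a move $\pi$, put $\alpha_s=\pi(s)$ and $\lambda_s=\lambda$ for $s\in\dom\pi$. For the other $s$, choose $\alpha_s$ arbitrarily and put $\lambda_s=0$. Let $\rho(\lambda)$ be the resulting value of $F_{64}(o)$. Its degree is at most $64(D-1)<c$, and (i) gives the span condition. Since $o$ passes every stage, setting $\lambda_{s+1}=\dots=\lambda_{64}=0$ in $F_{64}(o)$ gives $F_s(o)$. Hence $\rho(0)=f(o)$, and the chain rule gives the required derivative.

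It remains to count. Fix $s$, $\alpha$ and all components but the $s$-th. By Lemma \ref{lem:grid} and the disjointness of the $\alpha$-grids, at most $|\cP|\,2^cq^{-D}\dim W_{s-1}$ inner points of $\cP$ are not good. A union bound over $s$ and $\alpha$ shows that a random inner point of $\cQ$ fails some stage with probability at most
\[
64(r+1)|\Delta|^{64}D^{64}\,8^{c}q^{-D}
\ \le\ 64(r+1)|\Delta|^{64}\Big(\frac{2^{256}}{q}\Big)^{D}
\ \le\ 64(r+1)|\Delta|^{64}q^{-D/2}\ \le\ \frac14 .
\]
Here we used $D\le2^D$, $c=64D$, $q\ge2^{512}$ and the choice of $D$.
\end{proof}

We now differentiate a completion at a point that is regular on both sides.

\begin{proof}[Proof of Theorem \ref{thm:slope}(b)]
Write a completion of rank at most $r$ as
\[
Y[(p,o'),(o,p')]=\ip{U(p,o')}{V(o,p')},\qquad U,V:\cQ\times\cQ\to\R^r.
\]
Choose inner points $o,o'$ independently at random. By Lemma \ref{lem:regular}, with probability at least $1/2$, the point $o$ is regular for $p\mapsto(U(p,o'),1)$ and the point $o'$ is regular for $p'\mapsto(V(o,p'),1)$. Fix such a pair. Let $y_{s,\alpha}$ and $z_{s,\alpha}$ be the first $r$ coordinates of the vectors provided by regularity on the two sides.

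Let $(\pi,\pi')$ have value $b$. Write the corresponding polynomials as $(\rho_1,\omega_1)$ and $(\rho_2,\omega_2)$, where $\omega_1,\omega_2$ are the last coordinates. For $\lambda\in\{0,\dots,c\}$, the vector $\rho_1(\lambda)$ is a combination of the vectors $U(p,o')$ with $o\xrightarrow{\pi,\lambda}p$, whose coefficients sum to $\omega_1(\lambda)$. The same holds on the column side. All entries between these rows and columns are observed, and so
\[
\ip{\rho_1(\lambda)}{\rho_2(\lambda')}=\omega_1(\lambda)\,\omega_2(\lambda')\,\lambda\lambda'b\qquad\text{for }\lambda,\lambda'\in\{0,\dots,c\}.
\]
Both sides have degree at most $c$ in each variable, so they are equal as polynomials. Comparing the coefficients of $\lambda\lambda'$ and using $\omega_1(0)=\omega_2(0)=1$, we get
\begin{equation}\label{eq:derivative}
\sum_{s\in\dom\pi}\ \sum_{s'\in\dom\pi'}\ip{y_{s,\pi(s)}}{z_{s',\pi'(s')}}=b .
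\end{equation}

We use \eqref{eq:derivative} three times. First, moves with domains $\{s\}$ and $\{s'\}$, where $s\ne s'$, give the zero form. So all terms with $s\ne s'$ vanish. Put $X_s(\alpha,\alpha')=\varepsilon_s\ip{y_{s,\alpha}}{z_{s,\alpha'}}$.

Second, let $s\le32<s'$, and take the moves on $\{s,s'\}$ that are constantly $\alpha$ and constantly $\alpha'$. They also give the zero form, so $X_s(\alpha,\alpha')=X_{s'}(\alpha,\alpha')$. Thus $X_1,\dots,X_{64}$ are all equal to one matrix $X$, of rank at most $r$.

Finally, \eqref{eq:derivative} now reads $L_{\pi,\pi'}(X)=b$. Hence $X$ satisfies every equation of the system.
\end{proof}

\section{Satisfiability}\label{sec:sat}
To apply Theorem \ref{thm:slope} we need a hard short system whose intended solutions have order independent of $r$.

\begin{theorem}\label{thm:system}
Let $\phi$ be a 3-CNF formula with $n\ge3$ variables and at most $n$ clauses, and let $r\ge1$. In time $\mathrm{poly}(n,r)$ one can construct a short system on $\Delta=[g]\times\{0,\dots,10r\}$, with $g\le8n^2$, such that the following hold.
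\begin{enumerate}
\item[(a)] If $\phi$ is satisfiable, there is a solution $u(\alpha)v(\alpha')$, where $u,v$ have order at most $gn$ and take values in a real field of degree at most two over $\Q$.
\item[(b)] If there is a solution of rank at most $r$, then $\phi$ is satisfiable.
\end{enumerate}
\end{theorem}

We first describe the system. Index the variables $x_j$ by $j\in\Z/n\Z$, and view the two literals of $x_j$ as parallel edges from $j$ to $j+1$. Give a literal $\ell$ the weight $w_\ell=2$ if it is positive and $w_\ell=5$ if it is negative. An assignment will be encoded by a periodic sequence $(t_j)$ satisfying
\begin{equation}\label{eq:orbit}
(t_j+w_\ell)(t_{j+1}-w_\ell)=1,\qquad \ell\text{ the true literal of }x_j .
\end{equation}

We use several {\sl copies} of this graph: a master copy $0$, and a copy $(C,\ell)$ for each clause $C$ and each literal $\ell\in C$. Number the pairs $e=(\text{copy},\text{literal})$ from $1$ to $g\le2n(1+3n)\le8n^2$. For $0\le a,b\le10r$, write $G_e(a,b)$ for the entry $X((e,a),(e,b))$. There are four kinds of equations, each imposed for all indices in range.
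\begin{enumerate}
\item[(E1)] For each $e$, with $w$ the weight of its literal,
\[
G_e(a+1,b+1)+wG_e(a,b+1)-wG_e(a+1,b)-(w^2+1)G_e(a,b)=0.
\]
\item[(E2)] For each copy and each $j$, summing over the edges of that copy,
\[
\sum_{e\text{ into }j}G_e(0,a)-\sum_{e\text{ out of }j}G_e(a,0)=0 .
\]
\item[(E3)] For each clause $C$ and each of the $2n$ literals $\ell'$,
\[
G_{0,\ell'}(a,0)-\sum_{\ell\in C}G_{(C,\ell),\ell'}(a,0)=0.
\]
Also, $G_{(C,\ell),\neg\ell}(a,0)=0$ for each $\ell\in C$.
\item[(E4)] $G_{0,x_1}(0,0)+G_{0,\neg x_1}(0,0)=1$.
\end{enumerate}
Since $w+w^2+1\le31$, this is a short system.

\begin{proof}[Proof of Theorem \ref{thm:system}(a)]
Fix a satisfying assignment. For $w\in\{2,5\}$, the map $t\mapsto w+1/(t+w)$ sends $[2,6]$ into $[2,21/4]$. Compose the $n$ maps that correspond to the true literals. The result has a fixed point $t_1\in[2,6]$, which gives a positive solution of \eqref{eq:orbit}. The composition is a fractional linear map with integer coefficients and is not the identity. Hence $\Q(t_1)$ has degree at most two, and it contains every $t_j$.

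Choose a true literal $\ell_C$ in each clause $C$. Call $e$ {\sl active} if its literal is true and its copy is either $0$ or one of the copies $(C,\ell_C)$. Let $j(e)$ be the index of the variable of $e$. Let $\Lambda_e$ be the polynomial of degree less than $g$ that equals $1$ at $e$ and $0$ on the rest of $[g]$. For $(y,a)\in\Z^2$, define
\[
u(y,a)=\sum_{e\text{ active}}\Lambda_e(y)\,t_{j(e)}^{\,a},\qquad
v(y,a)=\sum_{e\text{ active}}\Lambda_e(y)\,t_{j(e)+1}^{\,a}.
\]
All translates of $u$ and $v$ lie in the span of the $gn$ functions $y^it_j^a$ with $0\le i<g$. So both have order at most $gn$.

For $X(\alpha,\alpha')=u(\alpha)v(\alpha')$ we have $G_e(a,b)=t_{j(e)}^at_{j(e)+1}^b$ if $e$ is active, and $G_e=0$ otherwise. Now (E1) follows from \eqref{eq:orbit}. Equations (E2) and (E4) hold because the master copy and each chosen copy have exactly one active edge for each variable. Equations (E3) hold because each clause has exactly one chosen copy, and $\neg\ell_C$ is false.
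\end{proof}

\subsection{Circulations from Low-Rank Solutions}
We prove part (b) by turning a low-rank solution into flows on an infinite graph $\mathcal G$. Its vertices are the pairs $(j,p)\in(\Z/n\Z)\times\C$. For each literal $\ell$ of $x_j$ and each $\sigma\in\C\setminus\{0\}$, it has an edge with label $\ell$
\[
\text{from }\ (j,\ \sigma-w_\ell)\ \text{ to }\ (j+1,\ w_\ell+1/\sigma).
\]
We say that this edge lies in {\sl layer} $j$. Cycles and components below ignore the directions of edges.

\begin{lemma}\label{lem:unicyclic}
Every finite connected subgraph of $\mathcal G$ contains at most one cycle.
\end{lemma}
\begin{proof}
Assign an edge to its tail if $|\sigma|\le1$, and to its head otherwise. If it is assigned to $(j,p)$, then $|p+w_\ell|\le1$ in the first case and $|p-w_\ell|<1$ in the second. The closed unit discs around $-5,-2,2,5$ are disjoint. So $(j,p)$ determines the case and the label $\ell$, and then $\sigma$. Thus each vertex receives at most one edge, and a finite subgraph has no more edges than vertices.
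\end{proof}

\begin{lemma}\label{lem:poles}
Let $G=(G(a,b))_{0\le a,b\le10r}$ have rank at most $r$ and satisfy {\rm(E1)} with weight $w$. Then there are a finitely supported function $\mu:\C\setminus\{0\}\to\C$ and rational functions $F^{\rm tail},F^{\rm head}$, with denominators of degree at most $r$, such that as $z\to\infty$,
\[
F^{\rm tail}(z)=\sum_{a=0}^{4r}\frac{G(a,0)}{z^{a+1}}+O(z^{-4r-2}),\qquad
F^{\rm head}(z)=\sum_{a=0}^{4r}\frac{G(0,a)}{z^{a+1}}+O(z^{-4r-2}).
\]
For every $\sigma\ne0$, the residue of $F^{\rm tail}$ at $\sigma-w$ and the residue of $F^{\rm head}$ at $w+1/\sigma$ both equal $\mu(\sigma)$. Moreover, $F^{\rm tail}$ has no pole at $-w$, and $F^{\rm head}$ has no pole at $w$.
\end{lemma}
\begin{proof}
Substitute $t=\zeta-w$ and $t'=\zeta^{-1}+w$. The kernel of the resulting map $\C[t,t']\to\C[\zeta,\zeta^{-1}]$ is generated by $(t+w)(t'-w)-1$. By (E1), the rule $E(t^at'^b)=G(a,b)$ vanishes on the multiples of this polynomial that have degree at most $10r$ in each variable. It therefore defines a linear functional $E$ on the span of the $\zeta^i$ with $|i|\le10r$.

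The matrix $(E(\zeta^{a-b}))_{0\le a,b\le10r}$ is obtained from $G$ by changes of basis, so its rank is at most $r$. Its rows $5r,\dots,6r$ are thus dependent. This gives a nonzero polynomial $P$ of degree at most $r$ with
\[
E(P(\zeta)\zeta^i)=0\qquad\text{for }|i|\le5r.
\]
Write $P=\zeta^\nu P_0$ with $P_0(0)\ne0$. The numbers $E(\zeta^i)$, for $\nu-5r\le i\le5r+\deg P$, satisfy the linear recurrence given by $P_0$. Its first and last coefficients are nonzero, so the sequence extends in both directions. We obtain a functional $\widetilde E$ on the algebra $A=\C[\zeta,\zeta^{-1}]/(P_0)$ that agrees with $E$ on $\zeta^i$ for $|i|\le4r$. (If $P_0$ is constant, then $A=0$ and these values are zero.)

Let $F^{\rm tail}(z)=\widetilde E((z-t)^{-1})$ and $F^{\rm head}(z)=\widetilde E((z-t')^{-1})$. They have the stated expansions, and their denominators have degree at most $\dim A\le r$.

By the Chinese remainder theorem, $A$ is a product of local algebras, one for each root $\sigma$ of $P_0$. Let $1_\sigma$ be the identity of that factor. Put $\mu(\sigma)=\widetilde E(1_\sigma)$, and let $\mu$ vanish away from the roots. On this factor $t-p$ is nilpotent, where $p=\sigma-w$, and so
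\[
(z-t)^{-1}1_\sigma=\sum_{i\ge0}\frac{(t-p)^i\,1_\sigma}{(z-p)^{i+1}}
\]
is a finite sum. The factor therefore contributes to $F^{\rm tail}$ a pole only at $p$, with residue $\mu(\sigma)$. The same argument applies to $t'$, with $p=w+1/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:system}(b)]
Each $G_e$ is a submatrix of the solution, so Lemma \ref{lem:poles} gives $F_e^{\rm tail}$, $F_e^{\rm head}$ and $\mu_e$. For each copy, define a complex flow on $\mathcal G$ by placing $\mu_{(\text{copy},\ell)}(\sigma)$ on the edge with label $\ell$ and parameter $\sigma$. These flows have finite support.

As $a$ varies, each equation in (E2) or (E3) says that a signed sum of at most four of our rational functions is $O(z^{-4r-2})$. Such a sum has a denominator of degree at most $4r$, so it is identically zero. Taking residues gives the following.
\begin{itemize}
\item By (E2), each flow is a {\sl circulation}: inflow equals outflow at every vertex.
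\item By (E3), for each clause $C$ the master flow is the sum of the flows of the copies $(C,\ell)$. The flow of $(C,\ell)$ vanishes on all edges labelled $\neg\ell$.
\end{itemize}
The residues of $F_e^{\rm tail}$ sum to $G_e(0,0)$. So by (E4), the total master flow in layer $1$ equals one.

Consider the finite subgraph formed by the edges on which some flow is nonzero. Choose a component $K$ whose total master flow in layer $1$ is nonzero. A circulation vanishes on every edge that lies on no cycle. Hence $K$ contains a cycle $Z$, which is unique by Lemma \ref{lem:unicyclic}. Every circulation on $K$ is supported on $Z$, and is constant along $Z$ up to sign.

Summing conservation over the vertices $(j,p)$ of $K$ shows that the total master flow of $K$ is the same in layers $j-1$ and $j$. It is therefore nonzero in every layer, and $Z$ has an edge in every layer. For each $j$, choose one edge of $Z$ in layer $j$ and make its label true.

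Let $C$ be a clause. Since the master flow is nonzero on $K$, so is the flow of some copy $(C,\ell)$. That flow is then nonzero on every edge of $Z$, and so no edge of $Z$ is labelled $\neg\ell$. Hence our assignment makes $\ell$ true and satisfies $C$.
\end{proof}

\subsection{Proofs of the Main Results}
We now combine Theorems \ref{thm:slope} and \ref{thm:system}.

\begin{proof}[Proof of Theorem \ref{thm:reduction}]
Add unused variables so that there are exactly $n$, and apply Algorithm \ref{alg} with $q=n$ to the system of Theorem \ref{thm:system}. Since $n\le r$, the quantities $|\Delta|$, $R$ and $q|B|$ are at most $r^{O(1)}$. Hence $c=O(\log r/\log n)$ and
\[
\log N=128c\log(q|B|)=O(\log^2r/\log n).
\]
If $\mr(M)\le r$, then parts (b) of the two theorems show that $\phi$ is satisfiable.

If $\phi$ is satisfiable, then parts (a) give a completion of rank at most $64(8cn^5)^2$ over a field of degree at most two. The observed entries are integers, so its Galois conjugate is a completion of the same rank. The average of the two is a rational completion of rank $O(c^2n^{10})$. As $r\le2^n$, we have $c=O(n/\log n)$, and this rank is at most $n^{12}$ for large $n$.
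\end{proof}

Let $a$ be a positive integer such that $\log N\le a\log^2r/\log n$ in Theorem \ref{thm:reduction}. Adding unobserved rows and columns does not change $\mr(M)$, so we may increase $N$ freely.

\begin{proof}[Proof of Theorem \ref{thm:np}]
Let $h=\lceil\sqrt{12/\epsilon}\,\rceil\le5/\sqrt\epsilon$ and $r=n^h$, and increase $N$ to $n^{ah^2}$. The reduction takes polynomial time. We have $n^{12}\le N^\epsilon$ and $r=N^{1/(ah)}\ge N^{\sqrt\epsilon/(5a)}$. Thus any $\gamma\le1/(5a)$ works.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the sparsification lemma \cite{IPZ}, the Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses cannot be decided in time $2^{o(n)}$. Let $r=2^{\lfloor\sqrt n\rfloor}$, and increase $N$ so that $\log N=\lceil an/\log n\rceil$. For large $n$,
\[
n^{12}\le(\log N)^{13}\qquad\text{and}\qquad \log r=\Theta\big(\sqrt{\log N\log\log N}\big).
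\]
If $\gamma$ is small enough, a polynomial-time algorithm for the stated gap would decide satisfiability in time $N^{O(1)}=2^{O(n/\log n)}$.
\end{proof}

\section{Computational Issues and Related Work}\label{sec:related}
Earlier lower bounds for approximate rank minimization follow two main approaches.
\begin{itemize}
\item {\bf Graph coloring}: The reductions in \cite{Peeters,HMRW,CH23,CH25} observe ones on the diagonal and zeros on the edges of a graph, and recover coloring information from a completion. Over the reals, the large gaps come from discretizing the factors, which is where boundedness or positive semidefiniteness is used.
\item {\bf Moment matrices}: With general affine constraints, one can require distinct entries to be equal. Guruswami, Ren and Tang \cite{GRT} use this to separate rank one from rank $N^{\Omega(1/\log\log N)}$ in matrix subspaces over finite fields of characteristic two, assuming NP has no subexponential algorithms. Reconstruction from low-rank Hankel matrices also drives recent hardness results for lattice problems; see Hair and Sahai \cite{HS}, who build on a reduction by OpenAI.
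\end{itemize}
Theorem \ref{thm:system} belongs to the second approach. Constraints of that kind are not available in $\mcp$, and Theorem \ref{thm:slope} supplies them. Table \ref{tab} summarizes the comparison for completion.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Reference&Promised rank&Excluded rank&Completion&Assumption\\\hline
\cite{CH25}&large constant $k$&$2^{\Omega(k)}$&bounded or PSD&$\mathrm P\ne\mathrm{NP}$\\\hline
\cite{HMRW,FMW}&$3$&any constant&bounded&$\mathrm P\ne\mathrm{NP}$\\\hline
Theorem \ref{thm:np}&$N^\epsilon$&$N^{\gamma\sqrt\epsilon}$&arbitrary&$\mathrm P\ne\mathrm{NP}$\\\hline
Theorem \ref{thm:main}&$(\log N)^{13}$&$2^{\gamma\sqrt{\log N\log\log N}}$&arbitrary&ETH\\\hline
\end{tabular}
\caption{Hardness of real matrix completion with a relaxed rank.}\label{tab}
\end{table}

Several ingredients of our proofs are classical. The dimension count in Lemma \ref{lem:grid} is modelled on Smolensky's argument \cite{Smolensky} and on the polynomial bound for sets with few distances. Passing from low rank to low degree is also the theme of the lifting theorem of Pitassi and Robere \cite{PR}. Hiding a value in a line is Shamir's secret sharing \cite{Shamir}, used here as a conditional disclosure of secrets \cite{GIKM}. Lemma \ref{lem:poles} is a form of the Prony--Kronecker description of low-rank Hankel matrices, and Lemma \ref{lem:unicyclic} is the ping-pong argument for Schottky groups.

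\subsection{Incoherence}
Jain et al.\ call an $N\times N$ matrix $\mu$-incoherent if the entries of its singular vectors are at most $\sqrt{\mu/N}$ in absolute value. By a padding argument, this promise does not help when $\Omega$ is arbitrary. Take $N$ to be a power of two, and add $N$ unobserved rows and columns. Suppose $UV^T$ is a completion of the original matrix, with $U,V\in\R^{N\times k}$. Let $H$ consist of $k$ columns of a Hadamard matrix, with the $i$-th multiplied by $i$. Then
\[
\begin{pmatrix}U\\ \theta H\end{pmatrix}\begin{pmatrix}V\\ \theta H\end{pmatrix}^{T}
\]
is a rank-$k$ completion of the padded matrix. After division by $\theta^2$, it converges as $\theta\to\infty$ to a matrix with $k$ distinct nonzero singular values, whose corresponding singular vectors have entries in $\{0,\pm1/\sqrt N\}$. It is therefore $3$-incoherent for large $\theta$. Hence Theorems \ref{thm:np} and \ref{thm:main} remain true, with a smaller $\gamma$, when the low-rank completion is promised to be $3$-incoherent.

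\section{Conclusion and Future Work}
We showed that a superpolynomial relaxation of the rank does not make matrix completion tractable when the observed positions are arbitrary. Under the Exponential Time Hypothesis, this holds already for incoherent matrices of polylogarithmic rank. The proof rests on a reduction that imposes short affine constraints exactly, at a cost in rank that is only polylogarithmic in the size of the system and in the rank to be excluded.

The main question left open is whether the excluded rank in Theorem \ref{thm:main} can be raised to $N^{\Omega(1)}$. Our reduction needs about $\log r/\log k$ coordinates to force a low degree, and it hides about $\log r$ bits in each of them. This product is the source of the square root in the exponent. It would also be useful to have a version of Lemma \ref{lem:grid} that tolerates errors in the observed entries.

\end{document}
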